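# BredGrad: The Computational Price of Honest Confidence Intervals in Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals computed from stochastic gradient descent (SGD) are cheap, but their coverage is guaranteed only after the algorithm has converged. This paper determines the cost of removing that proviso. We call an interval *honest* if it has the nominal coverage at every sample size for every convex objective with bounded stochastic gradients, given no information on curvature, smoothness, or the location of the minimizer.

We first introduce BredGrad, a tree of SGD threads that uses one gradient per observation and is honest. At every convex objective, and in any dimension $d$ up to the sample size $N$, its length attains the local minimax modulus up to logarithmic factors in $N$. Next, in fixed dimension, we construct an honest interval that attains the Wald length with $(1+o(1))N$ gradients. Finally, we find the sharp trade-off in growing dimension. On well-conditioned problems, the shortest honest interval computable from $Q$ gradients exceeds the Wald interval by a factor of order $1+\sqrt d\,Q^{-1/d}$, up to logarithms when $Q$ is subexponential. Honest inference therefore has an unconditional statistical–computational gap of order $\sqrt d$ in the gradient model.

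## 1. Introduction

Many predictions in statistics and machine learning take the form $x^\top\theta^*$, where $\theta^*$ minimizes a convex objective $f(\theta)=\mathbb E f(\theta,Z)$. For large or streaming data, $\theta^*$ is usually estimated by SGD, which updates
$$\theta_{t+1}=\theta_t-\eta\, g(\theta_t,Z_t) \tag{1}$$
with a noisy gradient $g$. Su and Zhu (2023) asked whether a confidence interval for such a prediction can be had at no further cost. Their HiGrad procedure splits SGD into a tree of threads and turns the disagreement among threads into a $t$-interval. On a smooth and locally strongly convex problem, its coverage is asymptotically correct and its length is of the efficient order.

The user, however, cannot tell whether the asymptotics apply. If the objective is nearly flat in some direction, the threads may agree simply because none of them has moved along it. Su and Zhu observed undercoverage for some test units in their census example, and they cautioned that a short interval can conceal a large bias. They left open finite-sample guarantees, growing dimension, non-smooth objectives, and stopping based on interval length.

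This paper asks what is possible when coverage must hold at every sample size and for every convex objective. The answer has three parts.

1. **One pass suffices for honesty** (Theorems 1 and 2). BredGrad evaluates one gradient per observation and always has the nominal coverage. Its length adapts to the individual objective, with only logarithmic dependence on the dimension when $d\le N$.

2. **In fixed dimension, honesty is asymptotically free** (Theorem 5). An honest interval attains the Wald length, including the constant, with $(1+o(1))N$ gradients.

3. **In growing dimension, efficiency is exponentially expensive** (Theorem 6). Let $\sigma_x^2$ be the sandwich variance. On well-conditioned problems with $\mathrm{poly}(d)\le N\le e^d$, the optimal honest length with $Q\ge N$ gradients is of order
$$\frac{\sigma_x}{\sqrt N}\left(1+\sqrt d\;Q^{-1/d}\right), \tag{2}$$
up to a factor $\log^3N$ when $Q$ is subexponential. The data support an honest interval of Wald order, but computing one takes $d^{d/2+o(d)}$ gradients. Polynomially many passes improve on BredGrad by at most logarithmic factors.

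BredGrad retains the sharing and contrasting of HiGrad, but it *amplifies* the contrasts. A thread is displaced at random from a shared trunk, and its displacement is doubled after every segment of SGD. If the objective pulls toward the trunk from all sides, the thread stays close in spite of the doubling. If a minimizer lies far away, convexity rules out a restoring force in its direction, and some thread escapes.

Inference for SGD has a large literature, most of it resting on the normality of averaged iterates (Ruppert, 1988; Polyak and Juditsky, 1992). It includes batch means (Chen et al., 2020) and the online bootstrap (Fang et al., 2018). Shao and Zhang (2022) and Sheshukova et al. (2025) give non-asymptotic approximation bounds in terms of curvature and smoothness constants. Belomestny et al. (2026) give lower bounds for inference from the SGD trajectory. The finite-sample certificates of Lan et al. (2012) and Aolaritei and Jordan (2025) concern objective values and require a bound on the domain or on the distance to the minimizer.

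Closest to our first result are Zhu et al. (2016), who introduced the local modulus for stochastic convex optimization and attained it for estimation in dimension one, and Cai et al. (2023), who gave locally optimal intervals for the minimizer of a univariate convex regression function. Our second result extends the finite-sample and efficient interval of Romano and Wolf (2000) from a bounded mean to convex optimization. We know of no earlier result of the form (2).

Several devices are borrowed. The name comes from the bred perturbations of weather forecasting (Toth and Kalnay, 1993). Certification from a random start goes back to Dixon (1983), and shrinking restarts appear in Juditsky and Nesterov (2014). Paired gradient differences are used by Johnson and Zhang (2013). Hiding a bump from an algorithm is a classical lower-bound device (Nemirovskii and Yudin, 1983).

Section 2 presents BredGrad, and Section 3 treats the trade-off between computation and length. Sections 4 and 5 contain extensions and open questions. Full proofs are in the appendices.

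## 2. The BredGrad Procedure

### 2.1 Problem statement

Let $Z_1,\dots,Z_N$ be i.i.d. copies of $Z$, and write $h(\theta)=\mathbb E\,g(\theta,Z)$. Norms are Euclidean or spectral, and $B(c,r)$ is a closed ball.

**Assumption 1 (Convexity and bounded gradients).** The objective $f$ is convex on $\mathbb R^d$ and has a minimizer. For all $\theta$ and $z$, we have $h(\theta)\in\partial f(\theta)$ and $\|g(\theta,z)\|\le G$, where $G$ is known.

This covers logistic, Huber, and quantile regression and the hinge loss with bounded features, whether or not the model is correctly specified. Some known control of the tails is needed even for a mean (Bahadur and Savage, 1956). Every minimizer $\theta^*$ satisfies
$$\langle h(\theta),\theta-\theta^*\rangle\ge0\quad\text{for all }\theta. \tag{3}$$

Fix a unit vector $x$ and a level $\alpha\in(0,1)$. A *procedure with budget $Q$* evaluates $g(\theta,Z_i)$ at no more than $Q$ pairs $(\theta,i)$ and returns an interval $I$. The pairs may be chosen adaptively and at random, and the loss is otherwise a black box. The procedure is *honest* if
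$$\mathbb P(x^\top\theta^*\in I)\ge1-\alpha$$
for every problem satisfying Assumption 1 and every minimizer $\theta^*$ of that problem.

### 2.2 The BredGrad tree

The inputs are a starting point $\theta_0$, a radius $R>0$, and a number of levels $L$. Set
$$\ell=\Big\lceil\log_2\frac{512\,dN}{\alpha}\Big\rceil,\quad K=250\ell,\quad n=\Big\lfloor\frac{N}{L(K\ell+1)}\Big\rfloor,\quad \varepsilon_N=\frac{7000\,G\ell(\sqrt{\ell n}+\sqrt d)}{n}.$$
If $n=0$, we report $\mathbb R$. A *segment* consists of $n$ steps of (1) on fresh observations. Below, each $\zeta$, $\zeta'$, and $\xi$ is a fresh uniform random sign.

**Algorithm 1 (BredGrad).** Start with $c=\theta_0$ and $r=R$, and repeat the following for $L$ levels.

1. Set the step size to $\eta=r/(n\varepsilon_N)$.
2. For each thread $k=1,\dots,K$:
   - *Kick.* Draw
   $$y_0=\frac r8\Big(\zeta_0x+\frac{(\zeta_1,\dots,\zeta_d)^\top}{\sqrt d}\Big)+32\sqrt\ell\sum_{k'<k}\zeta'_{k'}s_{k'}.$$
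   - *Breed.* For $j=0,\dots,\ell-1$, run a segment from $c+y_j$ and set $y_{j+1}=2(\text{endpoint}-c)$.
   - *Sketch.* Accumulate $s_k=\sum_t\xi_t\eta_tg_t$ over the gradients $g_t$ of this thread, where $\eta_t=2^{-j}\eta$ during segment $j$.
3. The level *passes* if all iterates of these segments, including their starting points and endpoints, lie in $B(c,r)$.
4. *Trunk.* Run a segment from $c$. Replace $c$ by the projection of its endpoint onto $B(c,r)$, and halve $r$.

Let $(\hat\theta,\hat r)$ be the pair $(c,r)$ tested at the last level that passes. Report
$$I=\big[x^\top\hat\theta-64\hat r,\ x^\top\hat\theta+64\hat r\big].$$
If no level passes, report $I=\mathbb R$ and $\hat\theta=\theta_0$.

Each observation is used at most once. The algorithm needs $O(Nd)$ arithmetic operations and $O(d\ell)$ memory.

### 2.3 Coverage and length

**Theorem 1 (Coverage).** *For all $N,d,\theta_0,R$, and $L$, the BredGrad interval is honest.*

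In particular, $R$ need not bound the distance to a minimizer. To describe the length, define the following version of the modulus of Zhu et al. (2016):
$$\omega(\varepsilon)=\sup\big\{\|\theta-\theta^*\|:\ \langle h(\theta),\theta-\theta^*\rangle\le\varepsilon\|\theta-\theta^*\|\big\}.$$

**Theorem 2 (Length).** *Under Assumption 1, suppose $n\ge1$ and $R\ge\max\{8\|\theta_0-\theta^*\|,\,32\,\omega(\varepsilon_N)\}$. With probability at least $1-\alpha$, both the length $|I|$ and the error $\|\hat\theta-\theta^*\|$ are at most*
$$2^{13}\,\omega(\varepsilon_N)+2^{8-L}R.$$

One may take $R=N$ and $L=\lceil2\log_2N\rceil$. The second term is then $O(1/N)$, and
$$\varepsilon_N=O\Big(\frac{G\ell^3}{\sqrt N}+\frac{G\ell^4\sqrt d}{N}\Big). \tag{4}$$
For example, suppose $f(\theta)-f(\theta^*)\ge\mu\|\theta-\theta^*\|^p$ near $\theta^*$, with $p>1$. Then $\omega(\varepsilon)\le(\varepsilon/\mu)^{1/(p-1)}$ for small $\varepsilon$. The algorithm knows neither $\mu$ nor $p$.

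### 2.4 Optimality

A two-point argument in the manner of Zhu et al. (2016) shows that the modulus is the right benchmark at each objective.

**Proposition 3.** *Let $f$ be convex and $G/2$-Lipschitz, with a minimizer $\theta^*$ and a subgradient selection $h$. Put $\varepsilon=G/(50\sqrt N)$, and suppose $\omega(4\varepsilon)<\infty$. There are a unit vector $x$ and a problem with objective $f$ on which every honest interval, whatever its budget, has length at least $\omega(\varepsilon)/4$ with probability at least $0.94-2\alpha$.*

For $d\le N$, Theorem 2 matches this bound up to a constant factor in the length and a polylogarithmic factor in the sample size. The proposition chooses the direction and the noise unfavorably. Section 3 treats every direction, with noise spread evenly over the coordinates.

### 2.5 Proof sketch

Suppose a minimizer lies at $c+w$, with $w$ large. Weighting segment $j$ by $2^{-j}$ makes the gradients of a thread telescope. If the thread stays in the ball, their weighted sum is almost exactly the kick $y_0$. Inequality (3) then bounds $\langle y_0,w\rangle$ by $O(r^2)$ plus the gradient noise in direction $w$. A kick that is well aligned with $w$ violates this bound unless the noise is large.

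The difficulty is that the noise may be concentrated in the unknown direction $w$, and may depend on the path of the thread. An isotropic kick large enough to dominate it would lose a factor $\sqrt d$. The sketches avoid this loss. Whenever noise masks a kick, the sketch records it with constant probability, and the variance of all later kicks in direction $w$ doubles. Only $O(\log d)$ doublings fit in the ball.

## 3. Trading Computation for Length

Write $H=\nabla^2f(\theta^*)$, $V=\mathbb E\,g(\theta^*,Z)g(\theta^*,Z)^\top$, and $\sigma_x^2=x^\top H^{-1}VH^{-1}x$. The Wald interval has length $2z_{1-\alpha/2}\sigma_x/\sqrt N$. When the noise is evenly spread, this is smaller than the bound of Theorem 2 by about $\sqrt d$. We now determine when that factor can be recovered.

### 3.1 A probing interval

Fix vectors $c$ and $v$, a finite nonempty set $\mathcal G\subset\mathbb R^d$ of probes, and numbers $0<\beta\le1/(4G)$ and $0<\gamma<\alpha/5$. These may depend on a pilot sample.

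On $N_1\ge2$ fresh observations, let $\bar g$ be the average of $g(c,Z_i)$, and let $\hat\sigma^2$ be the sample variance of $v^\top g(c,Z_i)$. On the first $N_2\le N_1$ of them, compute for each probe
$$D_i(\theta)=g(\theta,Z_i)-g(c,Z_i),$$
with average $\bar D(\theta)$. Put $M=G\|v\|$ and
$$\tau(\theta)=\frac{\log(|\mathcal G|/\gamma)}{\beta N_2}+\frac{\beta}{N_2}\sum_{i\le N_2}\|D_i(\theta)\|^2,\qquad a=\frac{G}{\sqrt{N_1\gamma}},$$
$$q=\frac{z_{1-(\alpha-5\gamma)/2}}{\sqrt{N_1}}\Big(\hat\sigma+2M\sqrt{\frac{2\log(1/\gamma)}{N_1-1}}\Big)+\frac{M}{N_1\gamma^{3/2}}.$$

Call $u\in\mathbb R^d$ *plausible* if some vector $e$ with $\|e\|\le a$ and $|v^\top e|\le q$ satisfies
$$\langle\bar g-e+\bar D(\theta),\,u-\theta\rangle\le\tau(\theta)\|u-\theta\|\quad\text{for all }\theta\in\mathcal G. \tag{5}$$
Here $e$ is a candidate for the sampling error of $\bar g$, and (5) is an empirical form of (3). The *probing interval* is the convex hull of $\{x^\top u:u\text{ plausible}\}$. It costs $N_1+N_2|\mathcal G|$ gradients.

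**Proposition 4.** *The probing interval is honest for every choice of its inputs.*

**Assumption 2 (Local regularity).** As $\theta\to\theta^*$, we have $h(\theta)=H(\theta-\theta^*)+O(\|\theta-\theta^*\|^2)$ with $H\succ0$, and $\mathbb E\|g(\theta,Z)-g(\theta^*,Z)\|^2=O(\|\theta-\theta^*\|)$.

The second condition allows losses with kinks, as in quantile regression.

**Theorem 5 (Honesty with efficiency).** *Fix $d$. There is a one-pass procedure with budget $(1+o(1))N$ that is honest for every $N$ and, on every problem satisfying Assumptions 1 and 2, obeys*
$$\sqrt N\,|I|\le2z_{1-\alpha/2}\,\sigma_x+o_{\mathbb P}(1).$$

### 3.2 The sharp trade-off

The number of probes behind Theorem 5 is exponential in $d$. Our main result shows that this is unavoidable. Rescaling $f$ and $\theta$, we take both $G$ and the lower curvature bound to be one.

**Assumption 3 (A well-conditioned problem).** For some $\kappa,\Lambda\ge1$:

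- (a) Each loss $f(\cdot,z)$ is convex, and its gradient $g(\cdot,z)$ is $\Lambda$-Lipschitz with norm at most $1/2$.
- (b) On $B(\theta^*,1/\Lambda)$, the Hessian of $f$ is $\Lambda$-Lipschitz and has eigenvalues in $[1,\kappa]$.
- (c) The eigenvalues of $V$ lie in $[1/(\kappa d),\,\kappa/d]$.

One example is mean estimation. Let $f(\theta,z)$ be the Huber function of $\|\theta\|$ with threshold $1/4$, minus $z^\top\theta$, and let $Z$ be uniform on $\{\pm1/(4\sqrt d)\}^d$. Then $\kappa=16$ and $\Lambda=5$. Logistic regression with spherical features and $\theta^*=0$ also qualifies after rescaling, with $\kappa=O(1)$ and $\Lambda=O(d)$.

Let $P$ be the law of $Z$. As in local minimax theory, we measure length over a neighborhood of $P$. Keeping the loss fixed, define
$$dP_b=\big(1+b^\top g(\theta^*,z)\big)\,dP,\qquad\|b\|\le d/\sqrt N.$$
These reweightings move the minimizer by $O(N^{-1/2})$, the order of its estimation error. Set
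$$\mathcal L(N,Q)=\inf\ \sup_b\ \big(\text{median of }|I|\text{ under }P_b\big),$$
where the infimum is over honest procedures with budget $Q$. A procedure may be tuned to $P$, but it must be honest everywhere.

**Theorem 6 (The price of honesty).** *Let Assumption 3 hold and let $\alpha\le0.1$. There is a constant $C$, depending only on $\kappa$ and $\alpha$, such that the following hold for every unit vector $x$ whenever $N\ge C\Lambda^4d^4$. Write*
$$\Psi=\frac{\sigma_x}{\sqrt N}\big(1+\sqrt d\,Q^{-1/d}\big).$$

1. *For every $Q\ge1$, we have $\mathcal L(N,Q)\ge\Psi/C$.*
2. *If $N\le e^d$ and $Q\ge C^d$, then $\mathcal L(N,Q)\le C\Psi$.*
3. *If $N\le Q\le C^d$, then BredGrad gives $\mathcal L(N,Q)=O(\Psi\log^3N)$, with an implied constant depending only on $\kappa$ and $\alpha$.*

The lower bound allows unlimited memory and any reuse of the sample. It remains true if an evaluation also reveals the value of the loss and all its derivatives. It also persists if the curvature is known up to constant factors, since the proof uses only problems whose curvature near the minimizer lies in $[1/4,2\kappa]$.

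The idea is that the data locate the minimizer only to within a ball of radius about $\sqrt d\,\sigma_x/\sqrt N$. A smooth bump of radius $r$ placed at the minimizer can move it by order $r$ while preserving strong convexity. An honest procedure must search the ball for such a bump or else allow for it. With $Q$ evaluations, it can search only at relative resolution $Q^{-1/d}$. Conversely, convexity ensures that probing at this resolution is enough.

## 4. Extensions

**Beyond convexity.** The proofs of Theorems 1 and 2 use only (3) and the bound $G$. They therefore apply to stochastic approximation with any bounded oracle whose mean satisfies (3). This includes monotone equations, convex–concave games, and differentiable quasi-convex objectives.

**Many predictions.** Let $S$ be the second-moment matrix of a test set in the unit ball, with orthonormal eigenpairs $(\lambda_i,u_i)$. In the kick, replace $\zeta_0x$ by $\sum_i\zeta_{0,i}\sqrt{\lambda_i}\,u_i$, which also has norm at most one. In the proofs, $(x^\top w)^2$ becomes $w^\top Sw$ and nothing else changes. Thus $64\hat r$ is an honest bound on the root-mean-square error of all the test predictions, and it still obeys Theorem 2.

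**Stopping on the length.** Run BredGrad on successive blocks of $2^i$ observations at levels $\alpha/(i(i+1))$, for $i\ge1$. With probability at least $1-\alpha$, all the intervals cover simultaneously. One may therefore stop as soon as an interval is short enough, as Su and Zhu proposed.

## 5. Discussion and Future Work

We have shown that a tree of SGD threads can guarantee coverage from convexity and a gradient bound alone. Its length is nearly the best available at subexponential cost. The remaining factor $\sqrt d$ is an obstacle of computation, since the same data support a shorter honest interval.

The results have limits. The constants in Algorithm 1 are chosen for the proofs and are far too conservative for practice, and we report no experiments. We do not know which logarithmic factors are necessary. The bound $G$ excludes unconstrained least squares. Finally, Theorem 6 concerns black-box losses, and its bumps have large third derivatives. A known loss or a known bound on third derivatives may therefore permit shorter intervals. It would be valuable to identify the weakest knowledge that closes the gap.

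## Appendix A. Proofs for Section 2

We use three standard facts.

**(F1)** (Pinelis, 1994, Theorem 3.5.) If a martingale $M_t$ in Euclidean space starts at zero and has increments of norm at most $b_t$, then $\max_t\|M_t\|\le(2u\sum_tb_t^2)^{1/2}$ with probability at least $1-2e^{-u}$.

**(F2)** If $X_t$ is adapted, $\beta>0$, and $|\beta X_t|\le1/2$, then with probability at least $1-e^{-u}$,
$$\sum_t\big(X_t-\mathbb E[X_t\mid\mathcal F_{t-1}]\big)\le\frac u\beta+\beta\sum_tX_t^2.$$
Indeed, $e^{s-s^2}\le1+s$ for $s\ge-1/2$. The exponential of $\beta\sum(X_t-\mathbb E[X_t\mid\mathcal F_{t-1}])-\beta^2\sum X_t^2$ is therefore a supermartingale, and Markov's inequality applies.

**(F3)** A linear combination $S$ of independent uniform signs satisfies $\mathbb P(S^2\ge\mathbb ES^2/4)\ge3/16$. This follows from the Paley–Zygmund inequality and $\mathbb ES^4\le3(\mathbb ES^2)^2$.

In A.1 and A.2 we scale $G$ to one. At every level,
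$$\eta\,\ell^{3/2}\sqrt n\le\frac r{7000},\qquad\eta\,\ell\sqrt d\le\frac r{7000},\qquad\sum_t\eta_t^2\le\frac43\eta^2n, \tag{6}$$
where the sum runs over one thread.

### A.1 Proof of Theorem 1

Fix a minimizer $\theta^*$ and a level. Condition on the history before that level, and put $w=\theta^*-c$. We claim that if $|x^\top w|>64r$, the level passes with probability at most $(3K+1)e^{-\ell}$. Since $n\ge1$ implies $L(3K+1)\le N$, a union bound over levels then bounds the noncoverage probability by $Ne^{-\ell}\le\alpha$.

*Lucky threads.* Given the earlier threads, the variance of $\langle y_0,w\rangle$ for thread $k$ is
$$\sigma_k^2=\frac{r^2}{64}\Big((x^\top w)^2+\frac{\|w\|^2}{d}\Big)+1024\,\ell\sum_{k'<k}\langle s_{k'},w\rangle^2.$$
This sequence is nondecreasing, and
$$\sigma_k>8r^2,\qquad\sigma_k\ge\frac{r\|w\|}{8\sqrt d}. \tag{7}$$
Let $U_k=\sum_t\eta_t^2\langle g_t,w\rangle^2$, summed over thread $k$. Call the thread *lucky* if
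$$\langle y_0,w\rangle\ge\sigma_k/2\quad\text{and}\quad\langle s_k,w\rangle^2\ge U_k/4.$$

By (F3) and symmetry, the first event has conditional probability at least $3/32$. The signs $\xi_t$ do not affect their own thread. Given its kick and path, the second event therefore has probability at least $3/16$.

The number of lucky threads thus stochastically dominates a $\mathrm{Binomial}(250\ell,9/512)$ variable, whose mean exceeds $4\ell$. By the Chernoff bound, more than $\ell$ threads are lucky with probability at least $1-e^{-\ell}$.

*Noise bounds.* For thread $k$, with query points $\theta_t$, define
$$A_k=\sum_t\eta_t\langle h(\theta_t)-g_t,\theta_t-c\rangle\mathbf 1\{\theta_t\in B(c,r)\},\qquad A_k'=\sum_t\eta_t\langle g_t-h(\theta_t),w\rangle.$$
Apply (F1) to $A_k$. Apply (F2) to $A'_k$, conditionally on the earlier threads, with $X_t=\eta_t\langle g_t,w\rangle$ and $\beta=16\ell/\sigma_k$. This is allowed because (6) and (7) give $|\beta X_t|\le128\,\ell\eta\sqrt d/r\le1/2$. With probability at least $1-3Ke^{-\ell}$, every $k$ satisfies
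$$A_k\le4r\eta\sqrt{\ell n},\qquad A_k'\le\frac{\sigma_k}{16}+\frac{16\ell U_k}{\sigma_k}. \tag{8}$$
It remains to show that if (8) holds and the level passes, then at most $\ell$ threads are lucky.

*Telescoping.* Over segment $j$, we have $\eta\sum_tg_t=y_j-y_{j+1}/2$. Over the whole thread, therefore,
$$\sum_t\eta_tg_t=y_0-2^{-\ell}y_\ell,\qquad\|y_\ell\|\le2r.$$
Expanding $\|\theta_{t+1}-c\|^2$ gives $\eta\sum_t\langle g_t,\theta_t-c\rangle\le(r^2+\eta^2n)/2$ on each segment. Hence $\sum_t\eta_t\langle g_t,\theta_t-c\rangle\le r^2+\eta^2n$. By (3),
$$0\le\sum_t\eta_t\langle h(\theta_t),\theta_t-c-w\rangle\le r^2+\eta^2n+A_k+A_k'-\langle y_0,w\rangle+2^{1-\ell}r\|w\|.$$
By (6)–(8), the first three terms on the right sum to at most $2r^2<\sigma_k/4$. The last term is at most $\sigma_k/8$, because $2^\ell\ge128\sqrt d$. Consequently,
$$\langle y_0,w\rangle<\frac7{16}\sigma_k+\frac{16\ell U_k}{\sigma_k}.$$

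*Doubling.* For a lucky thread, the last display forces $U_k>\sigma_k^2/(256\ell)$. It follows that
$$\sigma_{k+1}^2\ge\sigma_k^2+256\,\ell U_k\ge2\sigma_k^2.$$
A lucky thread also satisfies $\sigma_k/2\le\langle y_0,w\rangle\le r\|w\|$, so $\sigma_k^2\le256\,d\,\sigma_1^2$ by (7). If $m$ threads are lucky, the last of them gives $2^{m-1}\le256d$. Hence $m\le\log_2(512d)\le\ell$. ∎

### A.2 Proof of Theorem 2

**Lemma 7.** *Suppose $r\ge32\,\omega(\varepsilon_N)$, and let a segment start within $r/2$ of $\theta^*$. With conditional probability at least $1-2e^{-\ell}$, it stays within $0.51r$ of $\theta^*$ and ends within $r/16$ of $\theta^*$.*

*Proof.* Let $\Delta_t=\|\theta_t-\theta^*\|$ for $t=1,\dots,n+1$. Put $\nu_t=(\theta_t-\theta^*)/\Delta_t$, with $\nu_t=0$ if $\Delta_t=0$. By (F1) and (6), the martingale
$$W_t=\eta\sum_{s<t}\langle h(\theta_s)-g_s,\nu_s\rangle$$
satisfies $\max_t|W_t|\le r/1000$ with the stated probability. Work on this event.

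If $\Delta_t>r/32$, then $\langle h(\theta_t),\nu_t\rangle>\varepsilon_N=r/(n\eta)$. Concavity of the square root gives
$$\Delta_{t+1}\le\Delta_t-\eta\langle g_t,\nu_t\rangle+\frac{\eta^2}{2\Delta_t}\le\Delta_t-\frac r{2n}+W_{t+1}-W_t,$$
where we used $16\eta^2/r\le r/(2n)$.

Fix $t$. If $\Delta_s>r/32$ for all $s<t$, then $\Delta_t\le r/2-(t-1)r/(2n)+r/1000$. Otherwise, consider the last $s<t$ with $\Delta_s\le r/32$. Summing from $s+1$ gives $\Delta_t\le r/32+\eta+r/500\le r/16$. Both claims follow. ∎

Next we bound the kicks. Conditionally on the signs $\zeta'$ of thread $k$, the vector $\sum_{k'<k}\zeta'_{k'}s_{k'}$ is the terminal value of a martingale with increments $\pm\xi_t\eta_tg_t$. By (F1) and (6), with probability at least $1-2e^{-\ell}$,
$$32\sqrt\ell\,\Big\|\sum_{k'<k}\zeta'_{k'}s_{k'}\Big\|\le32\sqrt\ell\,\Big(2\ell K\cdot\frac43\eta^2n\Big)^{1/2}\le827\,\eta\ell^{3/2}\sqrt n\le\frac r8.$$
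In that case $\|y_0\|\le3r/8$. This bound for all threads, and the martingale event of Lemma 7 for all segments, hold together with probability at least $1-4Ne^{-\ell}\ge1-\alpha$.

On this event, consider a level with $r\ge32\,\omega(\varepsilon_N)$ and $\|c-\theta^*\|\le r/8$. If $\|y_j\|\le3r/8$, then Lemma 7 shows that segment $j$ stays in $B(c,r)$ and that
$$\|y_{j+1}\|\le2(r/16+r/8)=3r/8.$$
So the level passes. The trunk segment ends within $r/16$ of $\theta^*$, and the projection leaves it unchanged. The condition on $c$ therefore holds at the next level.

By induction, every level with $r\ge32\,\omega(\varepsilon_N)$ passes. The smallest such radius $r_*$ is at most $\max\{64\,\omega(\varepsilon_N),2^{1-L}R\}$, and $|I|\le128r_*$. From that level onward, the projections limit the total movement of $c$ to $2r_*$. Hence $\|\hat\theta-\theta^*\|\le3r_*$. ∎

### A.3 Proof of Proposition 3

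We may assume $\omega(\varepsilon)>0$. Choose $\theta_1$ in the set defining $\omega(\varepsilon)$ with $m=\|\theta_1-\theta^*\|\ge\omega(\varepsilon)/2$, and put $x=(\theta_1-\theta^*)/m$. Convexity gives $f(\theta_1)\le f(\theta^*)+\varepsilon m$.

Use the loss $f(\theta)+(G/2)Z\,x^\top\theta$, where $Z$ is a uniform sign. Under the alternative law with $\mathbb EZ=-4\varepsilon/G$, the objective is $f(\theta)-2\varepsilon x^\top\theta$. This function is coercive, since the radial slope of $f$ exceeds $4\varepsilon$ beyond distance $\omega(4\varepsilon)$. A minimizer $\theta'$ of it satisfies
$$f(\theta^*)-2\varepsilon x^\top\theta'\le f(\theta_1)-2\varepsilon x^\top\theta_1.$$
Therefore $x^\top(\theta'-\theta^*)\ge m/2$.

The Kullback–Leibler divergence between the two laws of the sample is at most $N(4\varepsilon/G)^2=0.0064$. By Pinsker's inequality, their total variation distance is below $0.06$. Under the original law, an honest interval thus contains both $x^\top\theta^*$ and $x^\top\theta'$ with probability at least $0.94-2\alpha$. ∎

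## Appendix B. Proofs for Section 3.1

### B.1 Proof of Proposition 4

Condition on the pilot sample, fix $\theta^*$, and take $e=\bar g-h(c)$. By Chebyshev's inequality, $\|e\|\le a$ except with probability $\gamma$.

Let $\sigma^2$ be the variance of $v^\top g(c,Z)$, a variable with values in $[-M,M]$. Theorem 10 of Maurer and Pontil (2009) states that
$$\sigma\le\hat\sigma+2M\sqrt{2\log(1/\gamma)/(N_1-1)}$$
except with probability $\gamma$.

If $\sigma\le M/(\gamma\sqrt{N_1})$, Chebyshev's inequality gives $|v^\top e|\le M/(N_1\gamma^{3/2})$ except with probability $\gamma$. Otherwise, apply the Berry–Esseen theorem with constant $1/2$ (Shevtsova, 2011). The third absolute central moment is at most $2M\sigma^2$, so the normal approximation has error at most $M/(\sigma\sqrt{N_1})\le\gamma$ in each tail. In both cases,
$$\mathbb P(|v^\top e|>q)\le(\alpha-5\gamma)+3\gamma.$$

For each probe $\theta\ne\theta^*$, apply (F2) to $X_i=\langle D_i(\theta),\theta^*-\theta\rangle/\|\theta^*-\theta\|$. Except with probability $\gamma$, every probe satisfies
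$$\langle\bar D(\theta)-\mathbb ED_1(\theta),\theta^*-\theta\rangle\le\tau(\theta)\|\theta^*-\theta\|.$$
Since $\bar g-e+\mathbb ED_1(\theta)=h(\theta)$, this inequality and (3) give (5) for $u=\theta^*$. The failure probabilities sum to at most $\alpha$. ∎

### B.2 A deterministic bound on the length

For $m\le\rho$, the ball $B(c,\rho)$ contains an $m$-net of at most $(3\rho/m)^d$ points. From now on, $\mathcal G$ is such a net.

**Lemma 8.** *Let $H$ be symmetric with eigenvalues in $[\lambda,\kappa\lambda]$, where $\lambda>0$. Suppose that*
$$\max_{\theta\in\mathcal G}\big(\|\bar D(\theta)-H(\theta-c)\|+\tau(\theta)\big)\le\lambda m,\qquad\frac{\|\bar g\|+a}{\lambda}+5\kappa m\le\rho. \tag{9}$$
*Then $|I|\le2q+2a\|v-H^{-1}x\|+20\kappa m$.*

*Proof.* Let $u$ be plausible with witness $e$. Put $y=c-H^{-1}(\bar g-e)$ and $s=5\kappa m$. We claim that $\|u-y\|<2s$.

Suppose not, and let $\nu$ be the unit vector from $y$ toward $u$. By (9), $y+s\nu\in B(c,\rho)$, so some probe $\theta$ lies within $m$ of this point. The unit vector $\nu'$ from $\theta$ toward $u$ satisfies $\|\nu'-\nu\|\le2m/s$. Hence $\|\theta-y-s\nu'\|\le3m$.

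Now $\bar g-e+H(\theta-c)=H(\theta-y)$. Thus (5) and (9) give
$$\lambda m\ge\langle H(\theta-y),\nu'\rangle\ge\lambda s-3\kappa\lambda m=2\kappa\lambda m,$$
a contradiction.

Finally, $x^\top y$ differs from $x^\top(c-H^{-1}\bar g)$ by $|x^\top H^{-1}e|\le q+a\|v-H^{-1}x\|$. ∎

### B.3 Proof of Theorem 5

Let $N_0=\lceil N/\log N\rceil$. Whenever $N$ is too small for the construction below, report $\mathbb R$.

*Pilots.* Run BredGrad on $N_0$ observations with significance level $1/N$, radius $R=N$, and $L=\lceil2\log_2N\rceil$. Set $c=\hat\theta$. Assumption 2 and the monotonicity of $h$ along rays give $\omega(\varepsilon)=O(\varepsilon)$. By Theorem 2 and (4),
$$\|c-\theta^*\|\le N^{-1/2}\log^4N$$
with probability tending to one.

Divide another $N_0$ observations evenly among the $2d$ points at distance $N^{-1/4}$ from $c$ along the coordinate axes. Central differences of the average gradients give a matrix $\hat H=H+O_{\mathbb P}(N^{-1/4}\sqrt{\log N})$. Set $v=\hat H^{-1}x$, or $v=0$ if $\hat H$ is singular.

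*Probing.* Use
$$N_1=N-2N_0,\quad N_2=\lceil N^{3/4}\rceil,\quad\beta=\frac{N^{-1/8}}{4G},\quad\gamma=\frac{\alpha}{6+\log N},\quad\rho=\frac{\log^5N}{\sqrt N},\quad m=\frac1{\sqrt N\log N}.$$
Then $|\mathcal G|\le(3\log^6N)^d$, so the budget is $(1+o(1))N$. Proposition 4 gives honesty.

*Length.* Condition on pilots with $\|c-\theta^*\|\le N^{-1/2}\log^4N$. Uniformly over the probes,
$$\mathbb E\|D_1(\theta)\|^2=O(\rho),\qquad\mathbb ED_1(\theta)=H(\theta-c)+O(\rho^2).$$
By Markov's inequality and a union bound, the maximum in (9) is
$$O_{\mathbb P}\Big(\rho^2+\sqrt{\frac{|\mathcal G|\rho}{N_2}}+\frac{\log(|\mathcal G|/\gamma)}{\beta N_2}+\beta|\mathcal G|\rho\Big).$$
This is $N^{-5/8}$ times a power of $\log N$, hence $o_{\mathbb P}(m)$. Also $\|\bar g\|+a+m=o_{\mathbb P}(\rho)$. So (9) holds with probability tending to one.

Since $v\to H^{-1}x$ and $g(c,Z)\to g(\theta^*,Z)$ in $L^2$, we have $\hat\sigma\to\sigma_x$ in probability. Thus $\sqrt Nq\to z_{1-\alpha/2}\sigma_x$. The other two terms in Lemma 8 are $o_{\mathbb P}(N^{-1/2})$. ∎

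## Appendix C. Proof of Theorem 6

Implied constants depend only on $\kappa$ and $\alpha$. Assumption 3 gives $\sigma_x\asymp d^{-1/2}$, and therefore
$$\Psi\asymp(dN)^{-1/2}+Q^{-1/d}N^{-1/2}.$$

### C.1 The reweighted problems

Let $f_b$ and $h_b$ be the objective and its gradient under $P_b$. Then
$$h_b(\theta)=h(\theta)+\Gamma(\theta)b,\qquad\Gamma(\theta)=\mathbb E_P\,g(\theta,Z)g(\theta^*,Z)^\top.$$
The density of $P_b$ lies in $[1/2,3/2]$ and the losses are convex. Hence $f_b-f/2$ and $3f/2-f_b$ are convex. On $B_0=B(\theta^*,1/\Lambda)$, it follows that $f_b$ is $1/2$-strongly convex and $h_b$ is $3\kappa/2$-Lipschitz.

We have $\|h_b(\theta^*)\|=\|Vb\|\le\kappa/\sqrt N$. For $\|p\|\le\kappa/\sqrt N$, strong convexity places the minimizer of $f_b(\theta)-p^\top\theta$ over $B_0$ within $2\|p-Vb\|<1/(2\Lambda)$ of $\theta^*$. This point is interior, so it solves $h_b(\theta)=p$. In particular, $f_b$ has a unique minimizer $\theta_b$, and $\|\theta_b-\theta^*\|\le2\kappa/\sqrt N$.

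We record two consequences. First, if $\theta,\theta'\in B_0$ and $h_b(\theta')-h_b(\theta)=sx$ with $s>0$, then
$$\|\theta'-\theta\|\le2s,\qquad x^\top(\theta'-\theta)\ge\frac{2s}{9\kappa^2}. \tag{10}$$
Indeed, $s\,x^\top(\theta'-\theta)\ge\|\theta'-\theta\|^2/2$ and $\|\theta'-\theta\|\ge2s/(3\kappa)$.

Second, $\|\Gamma(\theta_{b'})-V\|\le\kappa\Lambda/\sqrt N\le1/(2\kappa d)$. The smallest singular value of $\Gamma(\theta_{b'})$ is thus at least $1/(2\kappa d)$. The identity $\Gamma(\theta_{b'})(b-b')=h_b(\theta_{b'})-h_b(\theta_b)$ now gives
$$\|b-b'\|\le3\kappa^2d\,\|\theta_b-\theta_{b'}\|. \tag{11}$$

### C.2 The lower bound

Fix an honest procedure with budget $Q$.

*The statistical term.* Let $s=1/(10\kappa\sqrt{dN})$ and $b=-sV^{-1}x$. Then $\|b\|\le d/\sqrt N$, and
$$N\chi^2(P_b\|P)=Nb^\top Vb\le0.01.$$
The two laws of the sample are therefore within total variation distance $0.1$. Since $h_b(\theta_b)-h_b(\theta^*)=sx$, (10) separates the two targets by at least $2s/(9\kappa^2)$. Under $P$, the interval contains both with probability at least $0.9-2\alpha\ge0.7$. Hence $\mathcal L(N,Q)\gtrsim(dN)^{-1/2}$.

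*The procedure misses a small ball.* Set
$$r=\frac{Q^{-1/d}}{600\,\kappa^2e^\kappa\sqrt N}.$$
Let $E_b$ be the event that the procedure, run with the original loss, makes an evaluation in $B(\theta_b,r)$. Draw $b$ uniformly from the ball of radius $d/\sqrt N$.

For any fixed point $y$, (11) shows that $\{b:\|\theta_b-y\|\le r\}$ has diameter at most $6\kappa^2dr$. Its probability is thus at most $(6\kappa^2r\sqrt N)^d$. Under $P$, the evaluation points are independent of $b$, so
$$\mathbb E_b\,P^N(E_b)\le Q\,(6\kappa^2r\sqrt N)^d=(100e^\kappa)^{-d}.$$
The likelihood ratio $dP_b^N/dP^N$ has second moment $(1+b^\top Vb)^N\le e^{\kappa d}$. By the Cauchy–Schwarz inequality, $\mathbb E_b\,P_b^N(E_b)\le10^{-d}$. Fix a vector $b$ with $P_b^N(E_b)\le0.1$.

*A bump in that ball.* Let $\chi$ be a fixed smooth function equal to one on $[0,1/4]$ and to zero on $[1/2,\infty)$. Put $\varphi(y)=c_0(x^\top y)\chi(\|y\|^2)$. Its Hessian has norm at most $c_0(6\|\chi'\|_\infty+4\|\chi''\|_\infty)$. Choose the universal constant $c_0\in(0,1/4)$ so that this bound is at most $1/4$. Then $\|\nabla\varphi\|\le1/4$ as well.

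Consider the problem with data law $P_b$ and loss
$$f(\theta,z)-r^2\varphi\big((\theta-\theta_b)/r\big).$$
Its gradients have norm at most one. Its objective is $1/4$-strongly convex on $B_0$. It equals $f_b$ outside $B(\theta_b,r)$, a ball interior to $B_0$. The objective is therefore convex, and Assumption 1 holds.

Let $\theta'\in B_0$ solve $h_b(\theta')=c_0rx$. By (10), $\|\theta'-\theta_b\|<r/2$. The bump has gradient $c_0rx$ there, so $\theta'$ minimizes the new objective. Again by (10),
$$x^\top(\theta'-\theta_b)\ge\frac{2c_0r}{9\kappa^2}.$$

Run the procedure on the two losses with the same data and the same internal randomness. Outside $E_b$ the runs coincide, even if evaluations reveal values and higher derivatives. By honesty on both problems, the interval for the original loss contains $x^\top\theta_b$ and $x^\top\theta'$ with $P_b^N$-probability at least $0.7$. Hence $\mathcal L(N,Q)\gtrsim Q^{-1/d}N^{-1/2}$. This proves part 1.

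### C.3 The upper bounds

*Part 2.* Taking $C\ge60\kappa e$, we have $Q\ge(60\kappa)^dN$. Use the probing interval with
$$c=\theta^*,\quad v=H^{-1}x,\quad N_1=N_2=N,\quad\beta=\frac14,\quad\gamma=\frac\alpha{10},$$
$$\rho=\frac{10\kappa+4/\sqrt\gamma}{\sqrt N},\qquad m=\max\big\{6\rho(N/Q)^{1/d},\ (dN)^{-1/2}\big\}.$$
It is honest by Proposition 4. We have $m\le\rho/(10\kappa)$ and $|\mathcal G|\le Q/(2N)$, so the budget is respected. Also $\log|\mathcal G|\lesssim d\log(ed)$.

Fix $b$. For every probe, $\|D_i(\theta)\|\le\Lambda\rho$ and
$$\|\mathbb E_{P_b}D_1(\theta)-H(\theta-c)\|\le\Lambda\rho^2+\Lambda\rho\,d/\sqrt N.$$
By (F1) and a union bound, with probability at least $0.9$,
$$\max_{\theta\in\mathcal G}\|\bar D(\theta)-\mathbb E_{P_b}D_1(\theta)\|\lesssim\Lambda\rho\sqrt{d\log(ed)/N}.$$
Moreover, $\tau(\theta)\lesssim d\log(ed)/N+\Lambda^2\rho^2$. The maximum in (9) is therefore $O(\Lambda^2d\log(ed)/N)$. Since $N\ge C\Lambda^4d^4$, this is at most $(dN)^{-1/2}\le m$.

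With probability at least $1-\gamma$, we also have $\|\bar g\|\le\kappa/\sqrt N+a$. This gives the second condition of (9), with $\lambda=1$.

Finally, $\mathbb E_{P_b}\hat\sigma^2\le3\sigma_x^2/2$, so $q\lesssim(dN)^{-1/2}$ with probability at least $0.9$. Lemma 8 gives $|I|\lesssim m$ with probability greater than $1/2$. Since $N^{1/d}\le e$, we have $m\lesssim\Psi$.

*Part 3.* Run BredGrad with $\theta_0=\theta^*$, $R=1$, and $L=\lceil\log_2N\rceil$. Since $d\le N^{1/4}$, (4) gives $\varepsilon_N\lesssim N^{-1/2}\log^3N$. For large $C$, this is below $1/(64\Lambda)$.

Under each $P_b$, strong convexity on $B(\theta_b,1/(2\Lambda))$ and monotonicity along rays give $\omega(\varepsilon_N)\le2\varepsilon_N$. Theorem 2 therefore applies, and the median length is $O(N^{-1/2}\log^3N)$. When $Q\le C^d$, we have $\Psi\gtrsim N^{-1/2}$, which completes the proof. ∎
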